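# A short proof of strong convergence for iterative regularization with auxiliary problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Khan and Rouhani combined iterative regularization with the auxiliary problem principle to solve variational inequalities arising from elliptic inverse problems. We give a short proof of a stronger form of their convergence theorem. The setting is a solvable variational inequality in a Hilbert space, with a monotone Lipschitz operator that is approximated on the constraint set with error $O(\delta_n(1+\|x\|))$. Suppose that the regularization parameters $\epsilon_n$ decrease to zero, that the step sizes $\alpha_n$ and the error levels $\delta_n$ are square summable, and that $\sum\alpha_n\epsilon_n=\infty$. Then the iterates converge strongly to the solution of minimal norm, for every auxiliary functional with a strongly monotone and Lipschitz derivative. The proof uses two stationary reference points, and no condition on the size of $\epsilon_{n-1}-\epsilon_n$ is needed.

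*Keywords:* Variational inequality; Iterative regularization; Auxiliary problem principle; Bregman distance; Minimal norm solution; Inverse problem

## 1. Introduction

In heat conduction and groundwater flow, one often has to recover the coefficient $a$ in

$$-\nabla\cdot(a\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega, \tag{1}$$

from a measurement of $u$. When the misfit is measured in the energy norm determined by $a$, the objective functional is convex [9]. Its minimization over a convex set of admissible coefficients is then a monotone variational inequality, which is in general ill-posed.

Iterative regularization, developed by Bruck [3] and Bakushinskii [1], treats such problems by adding a term $\epsilon_nx$ to the operator and reducing $\epsilon_n$ as the iteration proceeds (see also [15]). Khan and Rouhani [11] combined it with Cohen's auxiliary problem principle [6]. Their main result, [11, Theorem 3.1], asserts that the iterates are well defined and bounded, estimates the length of the steps, and gives strong convergence when the auxiliary functional is quadratic.

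The usual proof of such a result follows the solution $y_{\epsilon_n}$ of the current regularized problem. Besides a one-step inequality, it needs a bound on $\|y_{\epsilon_n}-y_{\epsilon_{n-1}}\|$, an estimate that transfers the error from one target to the next, and a hypothesis making the target move slowly. The proof in [11] takes this route, with separate arguments for boundedness and for convergence. The most compact version known to us is that of Tatarenko and Hacker [13, Theorem 6], for Euclidean steps on a compact set, and it assumes $|\epsilon_{n-1}-\epsilon_n|/(\alpha_n\epsilon_n^2)\to0$. Chen [5] uses a related tracking argument to bound residuals for particular choices of the parameters. In continuous time slow motion is unnecessary. Cominetti, Peypouquet and Sorin [7] proved strong convergence for $-\dot u\in Bu+\epsilon(t)u$ when $B$ is maximal monotone and has a zero, and $\epsilon$ is nonintegrable, tends to zero and has bounded variation.

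Our purpose is to prove the theorem of [11] without a moving target. We write a single one-step inequality at the minimal norm solution $x^*$ and at one regularized solution $y_\eta$, with $\eta$ fixed. Adding the two copies with weights $1$ and $\epsilon_n/\eta$ gives a scalar recursion, from which both boundedness and convergence follow. The bound on the motion of the target and the transfer estimate disappear. We also need only two of the four parameter conditions in [11], and the auxiliary functional need not be quadratic. The printed statement in [11] contains some slips, discussed in Remark 3.2. In particular, we impose the error bound on the constraint set, since the proof in [11] applies it at the iterates.

The other ingredients are classical. The Bregman distance is used as in [4,6], and the convergence of $y_\eta$ goes back to Browder [2]. Freezing a regularized solution, letting $n\to\infty$, and only then removing the regularization is familiar from the study of Halpern's iteration [12]. We have not found the weighted sum of two distances in earlier work.

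There are five sections. Section 2 states the problem and treats its regularization. Section 3 contains the algorithm, the theorem and its proof. Section 4 gives examples concerning the hypotheses, and Section 5 closes with some remarks. An elementary lemma on sequences is proved in the Appendix.

## 2. Problem formulation and regularization

Throughout, $\mathcal K$ is a closed convex subset of a real Hilbert space $\mathcal H$, and $\mathcal F:\mathcal K\to\mathcal H$ is monotone and Lipschitz continuous with constant $L$. The functional $\psi:\mathcal H\to\mathbb R\cup\{+\infty\}$ is convex, lower semicontinuous, and finite at some point of $\mathcal K$. The problem is to find $x\in\mathcal K$ such that

$$\langle\mathcal F(x),z-x\rangle\ge\psi(x)-\psi(z)\qquad\text{for all }z\in\mathcal K. \tag{2}$$

We denote its solution set by $S$. For the identification problem (1), $\mathcal F$ is the derivative of the energy misfit and $\psi$ is an optional nonsmooth penalty. The regularized problem with parameter $\eta\ge0$ is to find $y\in\mathcal K$ such that

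$$\langle\mathcal F(y)+\eta y,z-y\rangle\ge\psi(y)-\psi(z)\qquad\text{for all }z\in\mathcal K. \tag{3}$$

It is understood that $\psi$ is finite at solutions.

We use one textbook fact [8, Chapter II].

**(M)** If $g:\mathcal H\to\mathbb R$ is strongly convex and continuously differentiable and $t>0$, then $g+t\psi$ has a unique minimizer $x$ over $\mathcal K$. It is characterized in $\mathcal K$ by $\langle g'(x),z-x\rangle\ge t(\psi(x)-\psi(z))$ for all $z\in\mathcal K$.

We also use the identity

$$2\langle sx-ty,x-y\rangle=(s+t)\|x-y\|^2+(s-t)(\|x\|^2-\|y\|^2), \tag{4}$$

valid for $s,t\in\mathbb R$ and $x,y\in\mathcal H$, which is checked by expanding both sides.

The next lemma is classical [2]. We include a proof, whose second half follows an argument of Halpern [10].

**Lemma 2.1.** *Let $S\ne\emptyset$. For each $\eta>0$, problem (3) has a unique solution $y_\eta$. The set $S$ has a unique element $x^*$ of minimal norm, $\|y_\eta\|\le\|x^*\|$, and $y_\eta\to x^*$ strongly as $\eta\downarrow0$.*

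**Proof.** Let $t=\eta/(L+\eta)^2$, and let $Pu$ minimize $\frac12\|\cdot-u\|^2+t\psi$ over $\mathcal K$. Adding the inequalities in (M) for $Pu$ and $Pv$ gives $\|Pu-Pv\|^2\le\langle u-v,Pu-Pv\rangle$, so $P$ is nonexpansive. By (M), the solutions of (3) are the fixed points of $y\mapsto P(y-t\mathcal F(y)-t\eta y)$. This map is a contraction of $\mathcal K$, since the square of its Lipschitz constant is at most $1-2t\eta+t^2(L+\eta)^2<1$. Hence $y_\eta$ exists and is unique.

Let $0\le\mu<\eta$, where $y_0$ stands for an arbitrary $p\in S$. Test the inequalities for $y_\eta$ and $y_\mu$ with each other and add them. Monotonicity gives $\langle\eta y_\eta-\mu y_\mu,y_\eta-y_\mu\rangle\le0$. By (4) and $0<\eta-\mu\le\eta+\mu$,

$$\|y_\eta-y_\mu\|^2\le\|y_\mu\|^2-\|y_\eta\|^2. \tag{5}$$

Thus $\|y_\eta\|$ is nondecreasing as $\eta\downarrow0$ and bounded by $\|p\|$. By (5) again, $y_\eta$ is Cauchy as $\eta\downarrow0$. Its limit $x^*$ belongs to $S$, by (3), the continuity of $\mathcal F$ and the lower semicontinuity of $\psi$. Finally, (5) with $\mu=0$ gives $\|x^*-p\|^2\le\|p\|^2-\|x^*\|^2$ for every $p\in S$. So $x^*$ is the unique element of minimal norm. ∎

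## 3. Iterative regularization

Let $\mathcal A:\mathcal H\to\mathbb R$ be Gateaux differentiable, let $\mathcal F_n:\mathcal K\to\mathcal H$ be approximations of $\mathcal F$, and let $\alpha_n,\epsilon_n>0$. The method of [11] is the following.

**Algorithm 1.**

(i) Choose $x^0\in\mathcal K$.

(ii) Given $x^n$, let $x^{n+1}$ solve

$$\min_{x\in\mathcal K}\ \big\{\mathcal A(x)+\langle\alpha_n(\mathcal F_n(x^n)+\epsilon_nx^n)-\mathcal A'(x^n),x\rangle+\alpha_n\psi(x)\big\}. \tag{6}$$

We study the infinite sequence, so no stopping rule is imposed. For $\mathcal A=\frac12\|\cdot\|^2$ and $\psi=0$, step (ii) projects $x^n-\alpha_n(\mathcal F_n(x^n)+\epsilon_nx^n)$ onto $\mathcal K$.

**Theorem 3.1.** *Let $\mathcal K$, $\mathcal F$ and $\psi$ be as in Section 2, with $S\neq\emptyset$. Let $\mathcal A'$ be strongly monotone with modulus $m>0$ and Lipschitz continuous with constant $M$. Suppose that, for some $c\ge0$ and $\delta_n\ge0$,*

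$$\|\mathcal F_n(x)-\mathcal F(x)\|\le c\,\delta_n(1+\|x\|)\qquad\text{for all }x\in\mathcal K. \tag{7}$$

*Suppose also that $\{\epsilon_n\}$ is nonincreasing and tends to zero, and that*

$$\sum_{n=0}^\infty\alpha_n\epsilon_n=\infty,\qquad\sum_{n=0}^\infty(\alpha_n^2+\delta_n^2)<\infty. \tag{8}$$

*Then:*

*(a) Problem (6) has a unique solution for every $n$.*

*(b) The sequence $\{x^n\}$ is bounded.*

*(c) If $|\psi(x^{n+1})-\psi(x^n)|\le\ell\|x^{n+1}-x^n\|$ for some $\ell$ and all $n$, then $\|x^{n+1}-x^n\|\le\kappa\alpha_n$ for some $\kappa$ and all $n$.*

*(d) The sequence $\{x^n\}$ converges strongly to the minimal norm element $x^*$ of $S$.*

**Proof.** (a) By (M), problem (6) has a unique solution $x^{n+1}$, and for all $z\in\mathcal K$,

$$\langle\mathcal A'(x^{n+1})-\mathcal A'(x^n)+\alpha_n(\mathcal F_n(x^n)+\epsilon_nx^n),z-x^{n+1}\rangle\ge\alpha_n(\psi(x^{n+1})-\psi(z)). \tag{9}$$

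(b) Let $D(y,x)=\mathcal A(y)-\mathcal A(x)-\langle\mathcal A'(x),y-x\rangle$. Integrating $\mathcal A'$ along the segment from $x$ to $y$ gives

$$\frac m2\|x-y\|^2\le D(y,x)\le\frac M2\|x-y\|^2. \tag{10}$$

Put $\gamma_n=\alpha_n(\alpha_n+\delta_n)$, which is summable by (8). Below, $C$ denotes constants that may depend on $\eta$ but not on $n$.

*The one-step inequality.* Let $y$ solve (3) for some $\eta\ge0$, and set

$$w_n=\mathcal F_n(x^n)-\mathcal F(y)+\epsilon_nx^n-\eta y.$$

Add (9) with $z=y$ to $\alpha_n$ times (3) with $z=x^{n+1}$. The values of $\psi$ cancel, and we obtain

$$
\begin{aligned}
\alpha_n\langle w_n,x^{n+1}-y\rangle&\le\langle\mathcal A'(x^{n+1})-\mathcal A'(x^n),y-x^{n+1}\rangle\\
&=D(y,x^n)-D(y,x^{n+1})-D(x^{n+1},x^n),
\end{aligned}
$$

where the equality follows from the definition of $D$. By (10) and completion of the square,

$$D(x^{n+1},x^n)+\alpha_n\langle w_n,x^{n+1}-x^n\rangle\ge-\frac{\alpha_n^2}{2m}\|w_n\|^2.$$

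Hence

$$D(y,x^{n+1})\le D(y,x^n)-\alpha_n\langle w_n,x^n-y\rangle+\frac{\alpha_n^2}{2m}\|w_n\|^2.$$

The sequences $\{\delta_n\}$ and $\{\epsilon_n\}$ are bounded, so (7) and Lipschitz continuity give $\|w_n\|\le C(1+\|x^n\|)$. By (7) and monotonicity,

$$\langle w_n,x^n-y\rangle\ge\langle\epsilon_nx^n-\eta y,x^n-y\rangle-C\delta_n(1+\|x^n\|^2).$$

Therefore

$$D(y,x^{n+1})\le D(y,x^n)-\alpha_n\langle\epsilon_nx^n-\eta y,x^n-y\rangle+C\gamma_n(1+\|x^n\|^2). \tag{11}$$

*The two reference points.* Now fix $\eta>0$, and put

$$y=y_\eta,\qquad\lambda_n=\epsilon_n/\eta,\qquad V_n=D(x^*,x^n)+\lambda_nD(y,x^n).$$

Write (11) for $x^*$, which solves (3) with parameter $0$, and add $\lambda_n$ times (11) for $y$. Since $\lambda_{n+1}\le\lambda_n\le\lambda_0$, and $1+\|x^n\|^2\le C(1+V_n)$ by (10), we get

$$V_{n+1}\le V_n-\alpha_n\epsilon_nQ_n+C\gamma_n(1+V_n),$$

where

$$Q_n=\langle x^n,x^n-x^*\rangle+\langle\lambda_nx^n-y,x^n-y\rangle.$$

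Apply (4) to both inner products. The first contributes $\|x^n\|^2$ to $2Q_n$ and the second contributes $(\lambda_n-1)\|x^n\|^2$, so the negative part cancels. This is the reason for the weight $\lambda_n$. Using (10) for the inequality, we find

$$
\begin{aligned}
2Q_n&=\|x^n-x^*\|^2+(1+\lambda_n)\|x^n-y\|^2+\lambda_n\|x^n\|^2-\|x^*\|^2+(1-\lambda_n)\|y\|^2\\
&\ge\frac2M(V_n-\theta_n),
\end{aligned}
$$

where $\theta_n=\frac M2\big(\|x^*\|^2-(1-\lambda_n)\|y\|^2\big)$. With $b_n=\alpha_n\epsilon_n/M$ and $s_n=C\gamma_n$, we have shown that

$$V_{n+1}\le(1-b_n+s_n)V_n+b_n\theta_n+s_n. \tag{12}$$

Here $b_n\to0$, $\sum b_n=\infty$, $\sum s_n<\infty$, and $\theta_n\to\frac M2(\|x^*\|^2-\|y\|^2)\ge0$. Since $\frac m2\|x^n-x^*\|^2\le V_n$, Lemma A.1 yields

$$\limsup_{n\to\infty}\|x^n-x^*\|^2\le\frac Mm\big(\|x^*\|^2-\|y_\eta\|^2\big)\qquad\text{for every }\eta>0. \tag{13}$$

In particular, $\{x^n\}$ is bounded.

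(c) By (b), (7) and Lipschitz continuity, $R=\sup_n\|\mathcal F_n(x^n)+\epsilon_nx^n\|$ is finite. Taking $z=x^n$ in (9) gives

$$m\|x^{n+1}-x^n\|^2\le\alpha_n(R+\ell)\|x^{n+1}-x^n\|,$$

so we may take $\kappa=(R+\ell)/m$.

(d) Let $\eta\downarrow0$ in (13). The right-hand side tends to zero by Lemma 2.1. ∎

**Remark 3.2.** We compare Theorem 3.1 with the printed statement of [11, Theorem 3.1].

1. Part (d) is stated there only for $\mathcal A(x)=\frac12a(x,x)$, with $a$ a symmetric, coercive and continuous bilinear form. Such functionals satisfy our assumptions.

2. In addition to (8), it is assumed there that
$$\frac{\alpha_n}{\epsilon_n}+\delta_n\epsilon_n\to0,\qquad\sum_n\frac{|\epsilon_n-\epsilon_{n-1}|}{\alpha_n\epsilon_n^2}<\infty.$$
The second condition can never hold. Indeed, $\{\alpha_n\}$ is bounded and $(\epsilon_{n-1}-\epsilon_n)/\epsilon_n^2\ge1/\epsilon_n-1/\epsilon_{n-1}$, whose partial sums tend to infinity. The estimates in [11] suggest that the intended conditions are $(\alpha_n+\delta_n)/\epsilon_n\to0$ and
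$$\frac{|\epsilon_n-\epsilon_{n-1}|}{\alpha_n\epsilon_n^2}\to0,\qquad\sum_n\frac{|\epsilon_n-\epsilon_{n-1}|^2}{\alpha_n\epsilon_n^3}<\infty. \tag{14}$$
Theorem 3.1 uses none of these, so it applies however the two extra conditions are corrected.

3. The bound (7) is printed there for points of the solution set, but the proof applies it at the iterates. Our proof also uses it only at the iterates. Example 4.3 shows that a bound on $S$ alone is insufficient.

4. The last term of (6) is printed there as $\alpha_n\psi(x^n)$. The optimality condition [11, (19)], which is our (9), shows that $\alpha_n\psi(x)$ is meant.

**Remark 3.3.** Theorem 3.1 remains true if the second condition in (8) is replaced by $(\alpha_n+\delta_n)/\epsilon_n\to0$. In that case $\alpha_n,\delta_n\to0$, so (12) still holds, now with $s_n=o(b_n)$. For $0<\tau<1$ and large $n$, it gives

$$V_{n+1}\le(1-(1-\tau)b_n)V_n+b_n(\theta_n+\tau).$$

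Lemma A.1 then shows that $\limsup V_n\le(\lim\theta_n+\tau)/(1-\tau)$. Letting $\tau\downarrow0$ gives (13), and the rest of the proof is unchanged.

## 4. Examples

**Example 4.1.** Let $\alpha_n=(n+1)^{-2/3}$ and $\epsilon_n=(n+1)^{-1/3}$, and let $\{\delta_n\}$ be square summable. Then (8) holds. Both conditions in (14) fail, because the quotient in the first tends to $1/3$ and the terms of the series are asymptotic to $1/(9n)$. Thus the parameter conditions of Theorem 3.1 are strictly weaker than the corrected conditions of [11].

**Example 4.2.** The first condition in (8) cannot be dropped. Take $\mathcal H=\mathcal K=\mathbb C$, viewed as a real Hilbert space, with $\mathcal F(x)=\mathcal F_n(x)=ix$, $\psi=0$ and $\mathcal A=\frac12|\cdot|^2$. Then $S=\{0\}$ and

$$|x^{n+1}|^2=\big((1-\alpha_n\epsilon_n)^2+\alpha_n^2\big)|x^n|^2.$$

If $\sum\alpha_n^2$ and $\sum\alpha_n\epsilon_n$ are both finite, these factors have a positive infinite product. So $x^n\not\to0$ unless $x^0=0$.

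**Example 4.3.** Take $\mathcal H=\mathcal K=\mathbb R$, $\mathcal F(x)=x-1$, $\mathcal F_n=0$ and $\psi=0$. The inequality in (7) holds on $S=\{1\}$ with $\delta_n=0$. However, $x^0=0$ gives $x^n=0$ for all $n$.

## 5. Concluding remarks

Boundedness and strong convergence of Algorithm 1 both follow from (13), which comes from using the inequality (11) twice. The change from $\epsilon_n$ to $\epsilon_{n+1}$ enters only through $\lambda_{n+1}\le\lambda_n$, and this is why its size is irrelevant. The proof uses no weak compactness, and it makes no claim about the rate of convergence. As in [11], an application to a particular identification problem requires a solution to exist and the derivative of the convex misfit to be Lipschitz continuous on the admissible set.

## Appendix

The following is a variant of a standard lemma on recursive inequalities (compare [14]).

**Lemma A.1.** *Let $V_n,b_n,s_n\ge0$ satisfy (12) for all large $n$. Suppose that $b_n\to0$, $\sum b_n=\infty$, $\sigma:=\sum s_n<\infty$ and $\theta_n\to\theta_\infty\ge0$. Then $\limsup V_n\le\theta_\infty$.*

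**Proof.** Fix $\theta>\theta_\infty$ and put $q_n=1-b_n+s_n$. If $N$ is large enough, then for all $n\ge N$ we have $0\le q_n\le e^{s_n-b_n}$ and

$$V_{n+1}-\theta\le q_n(V_n-\theta)+(1+\theta)s_n.$$

Iterating this inequality gives

$$V_{n+1}-\theta\le e^\sigma\Big(V_N\,e^{-(b_N+\dots+b_n)}+(1+\theta)\sum_{k\ge N}s_k\Big).$$

Let $n\to\infty$, then $N\to\infty$, and finally $\theta\downarrow\theta_\infty$. ∎
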